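# On Learnability of Deep Quadratic Networks from Their Output Magnitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic network with $L$ layers computes a polynomial of degree $2^L$. This makes it expressive, and it also makes its output explode or vanish, which is usually regarded as the main obstacle to training. We show that the explosion itself makes such networks learnable. We consider fully connected networks of width $n$ in which each neuron multiplies two linear forms with random one-bit weights. At any depth polynomial in $n$, our algorithm recovers the network's function exactly from $n^{O(1)}$ Gaussian examples in $Ln^{O(1)}$ operations. The exponents do not depend on the depth. All but a bounded number of final layers are identified from the logarithm of the output magnitude alone. In contrast, when only the sign of the output is revealed, no efficient statistical query algorithm predicts it appreciably better than chance.

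## I. INTRODUCTION

Quadratic neurons multiply their inputs, so every layer doubles the degree of the function a network computes. Fan, Li, Wang, Lai and Wang [1] examined both consequences of this growth. They argued that quadratic networks are more expressive than conventional ones, and they observed that random weights lead to enormous changes in the output magnitude. Their training strategy, ReLinear, starts from a conventional network and keeps the quadratic terms small. Its guarantee is that the gradient tends to zero.

This leaves a basic question. When the quadratic terms act at full strength in every layer, can the resulting function be learned in time polynomial in the number of weights? Polynomial regression does not achieve this, because the degree is exponential in the depth.

We answer the question for the network

$$
x^0=x,\qquad x^\ell=(A^\ell x^{\ell-1})\odot(B^\ell x^{\ell-1}),\qquad f(x)=\langle v,x^L\rangle . \tag{1}
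$$

Here $x\sim\mathcal N(0,I_n)$ and $\odot$ is the entrywise product. The rows of the $n\times n$ matrices $A^\ell,B^\ell$ and the vector $v$ are independent and uniform on the cube $\mathcal C=\{\pm n^{-1/2}\}^n$. This is the polynomial network of [1, Sec. III-B] without biases and power terms. Only the last layer is connected to the output.

The starting point is that $\log|f(x)|$ is a sum of one term per layer, with geometrically decreasing coefficients. Once the first $\ell-1$ layers are known, their terms can be subtracted, and layer $\ell$ leads the remainder. Three difficulties must be overcome. The later layers contribute as much as the leading one. The input to layer $\ell$ is not Gaussian. Finally, every layer must be recovered with no missing or spurious neuron, since errors are amplified downstream.

**Main Contributions.** We prove that (1) is exactly learnable in polynomial time at every polynomial depth (Theorem 2). To our knowledge, this is the first such guarantee from independent examples for dense random networks without skip connections. We also prove that the sign of the same function is hard to learn by statistical queries (Theorem 1).

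## II. RELATED WORK

**Deep polynomial networks** have been learned under structural assumptions. Allen-Zhu and Li [2] treat quadratic activations up to depth $o(\log\log n)$, with every layer wired to the output through rapidly decreasing coefficients. Their layerwise picture is the closest to ours. In (1), the logarithm supplies the decreasing coefficients. Tang *et al.* [3] recover polynomial networks with nonnegative upper layers from $n^{L^2+O(L)}$ chosen queries. Ren, Wang and Lee [4] reach logarithmic depth for targets with a sparse hierarchical Fourier spectrum. Daniely [5] learns deep hierarchies whose intermediate levels appear among the labels. Average-case circuit reconstruction covers random formulas [6] and sums of powers [7], using chosen queries.

**Random deep networks** of constant depth with Lipschitz activations can be learned to any constant accuracy in polynomial time, by Daniely, Srebro and Vardi [8]. Arora *et al.* [9] learn sparse random generative networks layer by layer. At large depth, Das *et al.* [10] and Agarwal, Awasthi and Kale [11] prove statistical query lower bounds by showing that two inputs decorrelate. Theorem 1 follows their plan, with a finite-width estimate of arbitrary polynomial precision.

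**Borrowed ideas.** Identity (2) below is the telescoping series that defines the Green function of a homogeneous polynomial map [12]. Random Gaussian contractions and spectral truncation come from robust tensor decomposition [13], [14].

## III. SIGNAL PROPAGATION IN QUADRATIC NETWORKS

Throughout, $K$ is fixed, $L\le n^K$, and $n$ is large. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The symbols $\mathbb E_x$ and $\mathrm{Cov}_x$ average over the input with the weights fixed.

A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $X\prec\delta$, or $X=O_\prec(\delta)$, if $|X|\le n^\varepsilon\delta$ w.o.p. for each fixed $\varepsilon>0$. Such bounds are uniform over layers and indices, so polynomially many hold simultaneously.

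We use hypercontractivity [15] in the following form: a scalar or vector polynomial $X$ of bounded degree in independent signs satisfies $X\prec(\mathbb E|X|^2)^{1/2}$.

### A. The Magnitude Remembers Every Layer

Put $h^\ell=\sqrt n\,x^\ell/|x^\ell|$, with $h^\ell=0$ if $x^\ell=0$. Put $\lambda_\ell=\log(|x^\ell|^2/n)$ and $\bar f=\langle v,h^L\rangle$. A layer with rows $a_i,b_i$ maps a normalized input $h$ to $z/r$, where

$$
s_i=\langle a_i,h\rangle,\qquad t_i=\langle b_i,h\rangle,\qquad z_i=s_it_i,\qquad r^2=|z|^2/n .
$$

Homogeneity gives $\lambda_\ell=2\lambda_{\ell-1}+\log r_\ell^2$. Therefore

$$
2^{\ell-L}\log f^2-2\lambda_{\ell-1}=\sum_{k=\ell}^L2^{\ell-k}\log r_k^2+2^{\ell-L}\log\bar f^{\,2}. \tag{2}
$$

Let $g_k$ denote $\log r_k^2$ clipped to $[-1,1]$.

### B. The Direction Forgets the Input

Primes refer to a second input passed through the same weights. Define

$$
m_{pq}=\frac1n\sum_jh_j^p(h_j')^q,\qquad \xi=\sqrt n\,m_{11}.
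$$

Call $(h,h')$ *typical* if $|h|^2=|h'|^2=n$, all coordinates are at most $\log^3n$ in modulus, and $|\xi|\le\log^6n$.

**Lemma 1.** *For independent inputs, the initial pair is typical w.o.p. If a typical pair enters a fresh layer, then w.o.p. $|r^2-1|\le n^{-1/2}\log^5n$ and the outgoing pair is typical.*

*Proof.* The first claim is Gaussian concentration. Hoeffding's inequality gives $|s_i|,|t_i|\le\log n$ w.o.p. The pairs $(z_i,z_i')$ are independent, with $\mathbb Ez_i^2=1$ and $\mathbb Ez_iz_i'=m_{11}^2$. After truncation, Hoeffding's inequality puts the corresponding empirical means within $n^{-1/2}\log^5n$ of these values. ∎

Let $\mathcal B$ consist of the polynomials in $\xi$ and the $m_{pq}$ whose degrees, indices and coefficients are bounded independently of $n$. Let $\mathcal B_e$ consist of those whose monomials are even in $h$ and even in $h'$. Elements of $\mathcal B$ are at most polylogarithmic on typical pairs. Write $\Pi F(h,h')=\mathbb EF(z/r,z'/r')$.

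**Lemma 2.** *Fix $k$ and $F\in\mathcal B_e$. There is a number $c$, independent of the starting pair, such that*

$$
|\Pi^jF-c|\le n^{-k+o(1)}
$$

*on typical pairs for $k\le j\le L$. For $j\ge k+1$, the same holds for every $F\in\mathcal B$, and for the expectation of $gg'$ at the $j$-th layer.*

*Proof.* Consider one neuron. The joint cumulant of $(s,s')$ of order $(p,q)$ vanishes for odd $p+q$. Otherwise it is a constant times $n^{1-(p+q)/2}m_{pq}$. Let $\gamma_p$ be the $p$-th standard Gaussian moment. Then $\mathbb Es^ps'^q$ lies in $\gamma_p\gamma_q+n^{-1}\mathcal B$ for even $p,q$, lies in $n^{-1/2}\mathcal B$ for odd $p,q$, and vanishes otherwise. Squaring gives

$$
\mu_{pq}:=\mathbb Ez^pz'^q\in\gamma_p^2\gamma_q^2+n^{-1}\mathcal B_e . \tag{3}
$$

Evaluate a monomial of $\mathcal B$ at the unnormalized vectors $(z,z')$, and expand its expectation over partitions of its factors. A block containing $\alpha$ factors $\xi$ and $\beta$ factors $m_{pq}$ has joint cumulant in

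$$
n^{1-\alpha/2-\beta}\,(\kappa+n^{-1}\mathcal B_e).
$$

Here $\kappa$ is the one-neuron cumulant in the case where $z,z'$ are independent, each a product of two standard Gaussians.

Call a block odd if its degree in $z$ or in $z'$ is odd. An odd block has $\kappa=0$, so its cumulant lies in $n^{-1/2}\mathcal B_e$. Any other block has $\alpha/2+\beta\ge1$, so its cumulant is a bounded constant plus an element of $n^{-1}\mathcal B_e$. Thus every monomial has expectation in $\mathcal B_e$. A monomial of $\mathcal B_e$ cannot have exactly one odd block, so its expectation lies in $\mathbb R+n^{-1}\mathcal B_e$.

Now expand powers of $1/r$, and $g$, in Taylor series in $r^2-1=m_{20}(z,z')-1$, and likewise for $r'$. This preserves parity. By Lemma 1, a bounded number of terms gives any prescribed error $n^{-C}$ w.o.p. Everything is polynomially bounded on the exceptional event. Up to such errors, on typical pairs,

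$$
\Pi\mathcal B\subset\mathcal B_e,\qquad \mathbb Egg'\in\mathcal B_e,\qquad \Pi\mathcal B_e\subset\mathbb R+n^{-1}\mathcal B_e .
$$

Apply these relations to the last $k$ or $k+1$ layers. The pair entering them is typical w.o.p. ∎

Lemma 2 is used through the following identity. Let $X(x)$ depend on $h^{\ell-1}(x)$ and the weights from layer $\ell$ onward. Let $\psi(x)$ be a vector function that does not depend on those weights, and put $\tilde\psi=\psi-\mathbb E_x\psi$. For any number $c$,

$$
\mathbb E_{\ge\ell}|\mathrm{Cov}_x(X,\psi)|^2=\mathbb E_{x,x'}\Big[\big(\mathbb E_{\ge\ell}[XX']-c\big)\langle\tilde\psi(x),\tilde\psi(x')\rangle\Big]. \tag{4}
$$

The next lemma extends the estimate to discontinuous functions of the output. It is proved in the Appendix.

**Lemma 3.** *For every $C\ge1$ there is $k(C)$ such that, if $L-\ell+1\ge k(C)$, then $\Pr(|\bar f|\le n^{-C})=O(n^{-C})$ and*

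$$
\mathbb E\,|\mathrm{Cov}_x(\mathbf 1_{\bar f\le y},\psi)|^2=O(n^{-C}).
$$

*The bound is uniform over $y\in\mathbb R$ and over $\psi$ as in (4) with $|\psi|\le1$.*

A *statistical query* of tolerance $\tau$ asks for the mean of a $[-1,1]$-valued function of the input and label, and receives an answer within $\tau$. We set $\mathrm{sgn}\,0=-1$.

**Theorem 1 (The Sign Is Hard to Learn).** *For every $C\ge1$ there is $L_0$ with the following property. Let $L_0\le L\le n^K$, and let an algorithm make $n^C$ statistical queries of tolerance $n^{-C}$ about $(x,\mathrm{sgn}f(x))$. There is a valid oracle for which, with probability $1-o(1)$, the algorithm's classifier has accuracy at most $1/2+o(1)$.*

*Proof.* Fix the algorithm's random choices. Each query has the form $\psi_0(x)+\psi(x)\,\mathrm{sgn}f(x)$ with $|\psi|\le1$. Let $\beta=\mathbb E_x\mathrm{sgn}f$, and round it to the nearest multiple $\hat\beta$ of $n^{-C}$. The oracle answers $\mathbb E_x\psi_0+\hat\beta\,\mathbb E_x\psi$ whenever this is valid.

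Over all values of $\hat\beta$, these answers generate $O(n^{2C})$ fixed functions $\psi$, including the final classifiers. Apply Lemma 3 with $\ell=1$ and exponent $4C+1$. With probability $1-O(1/n)$, all these functions have covariance at most $n^{-C}/2$ in modulus with $\mathrm{sgn}f$. The answers are then valid, and the classifier has correlation at most $|\beta|+n^{-C}$ with the label. Finally, $\mathbb E\beta^2=\mathbb E[\mathrm{sgn}\bar f\,\mathrm{sgn}\bar f']=o(1)$, by the central limit theorem in $v$ at a typical pair. ∎

**Remark 1.** Rescaling the hidden vectors to unit norm leaves $\mathrm{sgn}f$ unchanged. Theorem 1 therefore applies equally to the normalized network.

## IV. TRAINABILITY OF DEEP QUADRATIC NETWORKS

The neurons of a layer can be permuted, and the two rows of a neuron can be swapped or negated, with compensation in the next layer. *Recovering* a layer means finding its weights exactly up to these symmetries. We count real arithmetic operations, allowing logarithms, square roots and symmetric eigendecompositions.

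**Theorem 2 (Exact Learning at Polynomial Depth).** *There are absolute constants $C_*,k_*$ and a randomized algorithm with the following property. Let $L\le n^K$ and $n\ge n_0(K)$. Given $L$ and $n^{C_*}$ independent examples $(x,f(x))$, the algorithm uses at most $Ln^{2C_*}$ operations. With probability at least $1-1/n$ over the network, the examples and its own choices, it*

1. *recovers layers $1,\dots,L-k_*$, using only the pairs $(x,\log|f(x)|)$;*
2. *outputs an arithmetic circuit equal to $f$ on all of $\mathbb R^n$.*

*If the labels are instead $\log|x^L|$, it recovers all $L$ layers.*

### A. The Training Strategy: Peeling the Logarithm

Suppose the layers before $\ell$ are known, and write $h=h^{\ell-1}$. For $I\subset[n]$, put $h_I=\prod_{j\in I}h_j$. Let

$$
\chi_q=(h_I)_{|I|=q},\qquad \Sigma_{qq'}=\mathrm{Cov}_x(\chi_q,\chi_{q'}).
$$

For a function $X(x)$, define a symmetric four-tensor $T[X]$ as follows. It vanishes at repeated indices. At four distinct indices forming a set $I$,

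$$
T[X]_I=\tfrac14\,\mathrm{Cov}_x(X,\ \chi_4-\Sigma_{42}\chi_2)_I . \tag{5}
$$

For $\ell=1,\dots,L-k_*$, the algorithm does the following.

1. Clip the left side of (2) to $[-n,n]$ and multiply by $n$. Call the result $\hat Y$.
2. Estimate $T[\hat Y]$ from the examples.
3. Extract the rows of layer $\ell$ by Proposition 1.

It then fits the remaining layers by interpolation with a polynomial of degree at most $2^{k_*}$.

We first state what Step 3 requires. Put $\eta=n^{-2/5}$, let $C_0$ be a constant, and let $T_{(1)}$ be the $n\times n^3$ flattening of $T$. Consider $2n$ rows $a_i,b_i\in\mathcal C$ whose pairwise inner products are at most $\eta/2$ in modulus. A symmetric tensor $T$ *exposes* them if the following conditions hold, where $(a,b)$ ranges over all $(a_i,b_i)$ and $(b_i,a_i)$.

**(H1)** The trilinear form
$$T(a,\cdot,\cdot,\cdot)-(a\otimes b\otimes b+b\otimes a\otimes b+b\otimes b\otimes a)$$
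has modulus at most $\eta$ on triples of unit vectors.

**(H2)** $|T(a,\cdot,\cdot,\cdot)|\le C_0$ and $\|T_{(1)}\|\le n^{1/100}$.

**(H3)** Every coordinate of $T(a,b,b,\cdot)-a$ has modulus at most $n^{-3/4}$.

**(H4)** If $u,w\in\mathcal C$ and $|\langle u,a\rangle|\le n^{-1/5}$ for every row $a$, then $|T(u,w,w,\cdot)-u|>2\eta$.

**Proposition 1 (Exact Decomposition).** *From an exposing tensor, one can find w.o.p. exactly the $n$ pairs $\{a_i,b_i\}$, up to signs, in $n^{O(1)}$ operations. The exponent depends only on $C_0$.*

*Proof.* Define the filter $F_\Theta=(I+\Theta^{-2}T_{(1)}T_{(1)}^\top)^{-1}$. The spectral theorem and (H2) give, for every row $a$,

$$
\|F_\Theta T_{(1)}\|\le\Theta/2,\qquad |F_\Theta a-a|\le C_0/\Theta . \tag{6}
$$

*Refinement.* Let $u=a+e$ and $w=b+e'$, with $|e|,|e'|\le\delta$ and $n^{-1/3}\le\delta\le\delta_0$. In the expansion of $T(u,w,w,\cdot)$, every term except $T(e,e',e',\cdot)$ has an argument equal to $a$ or $b$, so (H1) applies to it. Taking $\Theta=\delta^{-3/2}$ in (6) gives

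$$
F_\Theta T(u,w,w,\cdot)=(1+O(\delta))a+O(\delta)b+d,\qquad |d|=O(\eta+\delta^{3/2}).
$$

For small $\delta_0$, each coordinate of the sum of the first two terms has the sign of $a$ and modulus at least $n^{-1/2}/2$. Rounding to $\mathcal C$ therefore leaves an error of at most $4|d|$. This is at most $\delta/2$ if $\delta_0$ is a small enough constant. Update $w$ symmetrically, and halve $\delta$ until $\delta\le n^{-1/3}$.

Now take one step without the filter. By (H1)–(H3), each coordinate of $T(u,w,w,\cdot)-a$ is at most

$$
n^{-3/4}+O(\delta\eta)+n^{1/100}\delta^3=o(n^{-1/2}).
$$

Rounding is then exact. So refinement maps any pair within $\delta_0$ of $(\pm a,\pm b)$ to that pair.

*Initialization.* Let $G$ be an $n\times n$ standard Gaussian matrix, and put $X=F_\Theta T(\cdot,\cdot,G)F_\Theta$. By (6), $\|\mathbb EX^2\|\le\Theta^2/4$. Splitting off the component $\gamma bb^\top$ of $G$ gives

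$$
X=\gamma F_\Theta T(\cdot,\cdot,b,b)F_\Theta+X',
$$

where $X'$ is independent of $\gamma\sim\mathcal N(0,1)$ and $\mathbb EX'^2\preceq\mathbb EX^2$. The matrix Gaussian inequality [16] gives $\Pr(\|X'\|\ge y)\le2n\exp(-2y^2/\Theta^2)$.

For constant $\Theta$, with probability at least $n^{-\Theta^4}$, we thus have both $\gamma\ge\Theta^2\sqrt{\log n}$ and $\|X'\|\le\Theta\sqrt{\log n}$. Then (H1) and (6) give $\|X/\gamma-aa^\top\|=O(1/\Theta)$. For large $\Theta$, the top eigenvector is within $\delta_0$ of $\pm a$.

Repeat this $n^{\Theta^4+1}$ times and refine all pairs of the resulting vectors. W.o.p. the list contains every true pair.

*Selection.* Keep a pair $(u,w)\in\mathcal C^2$ only if

$$
\|T(w,w,\cdot,\cdot)-uu^\top\|\le2\eta,\qquad \|T(u,u,\cdot,\cdot)-ww^\top\|\le2\eta .
$$

True pairs pass by (H1). Conversely, suppose $(u,w)$ passes. By (H4), some row $a$, with partner $b$, has $|\langle u,a\rangle|>n^{-1/5}$. The vector $T(w,w,a,\cdot)$ is within $2\eta$ of $\langle u,a\rangle u$ and within $\eta$ of $\mathrm{span}(a,b)$. Hence $u$ is within $3n^{-1/5}$ of some $\alpha a+\beta b$.

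The rows $a,b$ agree on about half of their coordinates, and $u\in\mathcal C$. So both $|\alpha+\beta|$ and $|\alpha-\beta|$ equal $1+O(n^{-1/5})$. After possibly exchanging $a$ and $b$, the vector $u$ is within $O(n^{-1/5})$ of $\pm a$. The second test, (H1) and (H2) now give $w=\pm b+o(1)$. Refining the retained pairs once more leaves exactly the true pairs. ∎

### B. Mechanism Analysis

Fix $\ell\le L$, let $a_i,b_i$ be the rows of layer $\ell$, and put

$$
Y=n\sum_{k=\ell}^L2^{\ell-k}g_k,\qquad T=T[Y].
$$

**Proposition 2 (The Magnitude Exposes the Next Layer).** *For an absolute constant $C_0$, w.o.p. every symmetric tensor within Frobenius distance $1/n$ of $T$ exposes the rows of layer $\ell$.*

**Setting.** Condition on the layers before $\ell-2$, if there are any. By Lemma 1 and Markov's inequality, we may assume that they send independent inputs to a typical pair, except with negligible probability. The remaining weights are called *free*.

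For $k\in\{\ell-2,\ell-1,\ell\}$ with $k\ge0$, we can permute or negate the coordinates of $h^k$ by changing the rows of layer $k$ and the columns of layer $k+1$. For $k=0$, we use the invariance of the input distribution. These symmetries act on the free weights by signed permutations.

Call a scalar or vector function of the free weights *tame* if it is polynomially bounded and, for every $C$, is within $n^{-C}$ in $L^2$ of a polynomial of degree $O_C(1)$.

**Lemma 4.** *Sums and products of boundedly many tame functions are tame. The moments of $h$ of bounded order are tame, and so is $T$. If $X$ is tame and $\mathbb E|X|^2\le n^{-2\alpha+o(1)}$ for a fixed $\alpha$, then $X\prec n^{-\alpha}$.*

*Proof.* We may use Fourier truncations as the approximating polynomials. They are polynomially bounded, which gives closure under products. The last claim follows by applying hypercontractivity to the approximation and Markov's inequality to the error.

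Across boundedly many layers, replace $1/r$ and $g$ by Taylor polynomials, as in Lemma 2. This shows that the moments of $h$ are tame. It also shows that $\mathrm{Cov}_x(g_k,\chi_q)$ is tame for $q\le4$ and bounded $k-\ell$. For $k\ge\ell+k_1$, Lemma 2 and (4) bound the $L^2$ norm of this covariance by $n^{2-k_1/2+o(1)}$. Since $k_1$ is arbitrary and the coefficients $2^{\ell-k}$ are summable, $T$ is tame. ∎

**The hidden features.** We next show that the coordinates of $\chi_q$ are nearly uncorrelated at every depth.

**Lemma 5.** *The matrices $\Sigma_{22},\Sigma_{44},\Sigma_{42}$ have operator norm $\prec1$. Every column of $\Sigma_{22}-I$, $\Sigma_{44}-I$ and $\Sigma_{24}$ has norm $\prec n^{-1/2}$.*

*Proof.* For disjoint sets $I,J$ of bounded size, we claim

$$
\mathbb E_xh_Ih_J^2\prec n^{-|I|/2},\qquad \mathbb E_xh_J^2-1\prec n^{-1/2}. \tag{7}
$$

For $\ell=1$, this follows from symmetry and concentration of $|x|$. Otherwise write $h=z/r$ for the preceding layer.

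Express the square of the first moment using two independent inputs, and Taylor expand the powers of $1/(rr')$. This gives a combination of monomials in $z,z'$ whose absolute coefficients have bounded sum. In each monomial, every $j\in I$ has odd exponents in both $z_j$ and $z_j'$. By independence of the neurons and (3), the expectation is at most $n^{-|I|+o(1)}$.

For the second claim, use $h_J^2=z_J^2+O_\prec(n^{-1/2})$ and
$$\mathbb E(z_J^2-1)(z_J'^2-1)=\mu_{22}^{|J|}-1=O(n^{-1+o(1)}).$$
Lemma 4 now gives (7).

Consequently, diagonal covariances are $1+O_\prec(n^{-1/2})$, and the entry at $I\ne J$ is $O_\prec(n^{-|I\triangle J|/2})$. For fixed $J$, there are $O(n^p)$ sets $I$ with $|I\setminus J|=p$. When $|I|=|J|$, their entries are $\prec n^{-p}$. Summing moduli bounds $\|\Sigma_{qq}\|$, and positive semidefiniteness of the joint covariance then bounds $\|\Sigma_{42}\|$. Summing squares gives the column bounds. For $\Sigma_{24}$, the corresponding entries are $\prec n^{-p-1}$, which suffices. ∎

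**Signal and noise.** Put

$$
M=(A^{\ell+1})^\top A^{\ell+1}+(B^{\ell+1})^\top B^{\ell+1}-2I,\qquad S=I+M/2,
$$

with $M=0$ if $\ell=L$. The diagonal of $M$ is zero. Its entries above the diagonal are uncorrelated quadratic polynomials of mean zero and variance $O(1/n)$. Thus, for any matrix $H$ independent of layer $\ell+1$,

$$
\langle M,H\rangle\prec n^{-1/2}|H|. \tag{8}
$$

The signal is

$$
P=\frac14\sum_{i,i'}S_{ii'}\sum_{\pi}\pi(a_i\otimes b_i\otimes a_{i'}\otimes b_{i'}),
$$

where $\pi$ runs over the 24 orderings of the factors.

In each entry of $P$, the terms with $i\ne i'$ sum to $O_\prec(n^{-3/2})$ by (8). The terms with $i=i'$ are independent and of size $O(n^{-2})$. They have mean zero unless the four tensor indices pair up. So the entries are $\prec n^{-1}$ when the indices pair up, and $\prec n^{-3/2}$ otherwise.

Let $\Delta$ be the part of $P$ on repeated indices. Counting entries gives

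$$
|\Delta|\prec1,\qquad \max_{u,w\in\mathcal C}|\Delta(u,w,w,\cdot)|\prec n^{-1/2}. \tag{9}
$$

Define the noise $N$ by $T=P-\Delta+N$. It is tame and supported on distinct indices.

**Lemma 6.** $|N|\prec1$.

*Proof.* At layer $k$, write $n(r_k^2-1)=U_k+V_k$, where

$$
U_k=\sum_i(s_i^2+t_i^2-2),\qquad V_k=\sum_i(s_i^2-1)(t_i^2-1).
$$

Terms with $k>L$ are omitted. Lemma 1 gives $ng_k=U_k+V_k+O_\prec(1)$, with probability taken over both input and weights.

We have $U_\ell=\langle p_2,\chi_2\rangle$, where $p_2$ lists the entries above the diagonal of $2\sum_i(a_ia_i^\top+b_ib_i^\top)$. With $z$ taken at layer $\ell$, (8) gives $z^\top Mz\prec\sqrt n$. Hence

$$
U_{\ell+1}=z^\top Mz/r_\ell^2=z^\top Mz+O_\prec(1).
$$

Let $Q_{ii'}$ be the part of $z_iz_{i'}$ consisting of monomials in four distinct coordinates of $h$. Inclusion–exclusion expresses it through sums over coinciding indices:

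- A single index gives $s$ or $t$, which is $\prec1$.
- A pair of indices from the same row gives $1$.
- A pair from different rows gives $O_\prec(n^{-1/2})$, by Hoeffding's inequality.
- Three or four coinciding indices give $O_\prec(n^{-1/2})$, by the bound on the coordinates of $h$.

Up to errors $\prec n^{-1/2}$, it follows that $Q_{ii}=(s_i^2-1)(t_i^2-1)$, and that $Q_{ii'}=z_iz_{i'}$ for $i\ne i'$. Given $h$, the diagonal errors are independent and centered, so their sum is $\prec1$. The other errors, weighted by $M$, sum to $O_\prec(1)$ by (8). Writing $p_4=(4P_I)_{|I|=4}$, we obtain

$$
Y=\langle p_2,\chi_2\rangle+\langle p_4,\chi_4\rangle+Z+R, \tag{10}
$$

where

$$
Z=\tfrac12V_{\ell+1}+\sum_{k\ge\ell+2}2^{\ell-k}(U_k+V_k),\qquad R\prec1 .
$$

For the rest of this proof, call a vector *small* if its expected squared norm is at most $n^{o(1)}$. Let $q\in\{2,4\}$.

First, $|\mathrm{Cov}_x(R,\chi_q)|^2\le\|\Sigma_{qq}\|\,\mathbb E_xR^2$, so this covariance is small.

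Next, put $\rho=\mathbb E(s^2-1)(s'^2-1)=2(\xi^2-m_{22})/n$. Conditional on the pair entering layer $k$,

$$
\mathbb EV_kV_k'=n\rho^2\in n^{-1}\mathcal B_e,\qquad \mathbb E(U_k+V_k)(U_k'+V_k')=2n\rho+n\rho^2\in\mathcal B_e .
$$

Apply Lemma 2 with one intervening layer to $V_{\ell+1}$, and with two to the later terms of $Z$. Each two-input expectation is constant up to $n^{-2+o(1)}$ on typical pairs at level $\ell-1$. Moreover,

$$
\mathbb E_{x,x'}|\langle\tilde\chi_q,\tilde\chi_q'\rangle|\le|\Sigma_{qq}|\prec n^2 .
$$

By (4), $\mathrm{Cov}_x(Z,\chi_q)$ is small.

Finally, $p_q$ is independent of the matrices $\Sigma$, and $\mathbb E|p_q|^2\le n^{1+o(1)}$. Negating column $j$ of both $A^\ell$ and $B^\ell$ negates exactly those coordinates of $p_q$ whose index set contains $j$. These coordinates are therefore orthogonal random variables. By the column bounds of Lemma 5, the vectors $(\Sigma_{22}-I)p_2$, $(\Sigma_{44}-I)p_4$ and $\Sigma_{24}p_4$ are small.

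By (10), $\mathrm{Cov}_x(Y,\chi_2)-p_2$ is small. Substituting (10) into (5) gives

$$
(4N_I)_I=(\Sigma_{44}-I)p_4+\mathrm{Cov}_x(Z+R,\chi_4)-\Sigma_{42}\big(\mathrm{Cov}_x(Y,\chi_2)-p_2\big).
$$

This is small too, and Lemma 4 finishes the proof. ∎

**Excluding spurious neurons.** One neuron contributes a tensor of constant norm. Lemma 6 alone therefore allows the noise to imitate a neuron. We exclude this by showing that the noise cannot produce a vector whose coordinates all have the same modulus.

**Lemma 7.** *W.o.p., $|N_{(1)}\zeta-u|\ge1/\log n$ for all $u\in\mathcal C$ and all $\zeta\in\mathbb R^{n^3}$ with $|\zeta|\le1$.*

*Proof.* Fix $C$. Choose a constant $D$ such that the degree-$D$ Fourier truncation of $N$ is within $1/n$ of $N$ with probability at least $1-n^{-C}$. Truncation respects the symmetries. Let $X_j$ be $\sqrt n$ times the $j$-th row of the flattened truncation. By Lemma 6 and symmetry, $\mathbb E|X_j|^2\le n^{o(1)}$.

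Let $W_j$ consist of column $j$ of $A^\ell,B^\ell$ and, if $\ell>1$, row $j$ of $A^{\ell-1},B^{\ell-1}$. These blocks are disjoint. Negating coordinate $j$ of $h$ acts within $W_j$. It negates $X_j$, because $N$ vanishes on repeated indices.

Write $\partial_\omega$ for the discrete derivative in the sign of a weight $\omega$. The degree bound gives

$$
\sum_\omega\mathbb E|\partial_\omega X_j|^2\le D\,\mathbb E|X_j|^2 .
$$

Permuting the coordinates of $h^{\ell-2}$ or $h^\ell$ leaves $X_j$ unchanged, and moves each $\omega\in W_j$ through $n$ positions. Hence $\mathbb E|\partial_\omega X_j|^2\le n^{-1+o(1)}$ for these weights. Similarly, all blocks $W_{j'}$ with $j'\ne j$ contribute equally to the sum, so each contributes at most $n^{-1+o(1)}$.

Partition $[n]$ into groups of size between $\sqrt n$ and $3\sqrt n$. For $j$ in a group $J$, let $\bar X_j$ be the average of $X_j$ over the blocks $W_{j'}$ with $j'\in J\setminus\{j\}$. The Efron–Stein inequality and hypercontractivity give $X_j-\bar X_j\prec n^{-1/4}$.

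Condition on the weights outside $\bigcup_{j\in J}W_j$. The vectors $\bar X_j$, $j\in J$, are now independent and centered. By hypercontractivity, w.o.p. their conditional second moments are at most $n^{0.1}$, and those of all their discrete derivatives are at most $n^{-0.9}$.

We use the invariance principle [17] together with the Carbery–Wright inequality [18]. They state that a degree-$D$ multilinear polynomial in independent signs, with variance one and all influences at most $\tau$, falls in any given interval of length $\alpha$ with probability $O_D(\alpha^{1/D}+\tau^{1/(8D)})$.

Fix $|\zeta|\le1$ and put $p=\langle\bar X_j,\zeta\rangle$. If $\mathrm{Var}\,p\le1/8$, then $\Pr(|p|\ge1/2)\le1/2$. Otherwise the preceding bound applies after rescaling. In both cases, for a small constant $\delta=\delta(D)>0$,

$$
\mathbb E\varphi(p)\ge\delta,\qquad\text{where }\varphi(y)=\min\{2\delta,\big||y|-1\big|\}.
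$$

The function $\varphi$ is 1-Lipschitz. Symmetrization and contraction [19] give

$$
\mathbb E\sup_{|\zeta|\le1}\frac1{|J|}\sum_{j\in J}\Big(\mathbb E\varphi(\langle\bar X_j,\zeta\rangle)-\varphi(\langle\bar X_j,\zeta\rangle)\Big)\le2\sqrt{n^{0.1}/|J|}=o(1).
$$

By the bounded differences inequality, the supremum is at most $\delta/4$ w.o.p.

Combine the groups and undo the two approximations. With probability $1-O(n^{-C})$, for all $\zeta$ simultaneously,

$$
\frac1n\sum_j\varphi\big(\sqrt n\,(N_{(1)}\zeta)_j\big)\ge\delta/2 .
$$

The left side is at most the distance from $N_{(1)}\zeta$ to $\mathcal C$. Since $\delta/2>1/\log n$ for large $n$, and $C$ was arbitrary, the lemma follows. ∎

*Proof of Proposition 2.* Inner products of distinct rows are $\prec n^{-1/2}$, as are the entries of $M$. W.o.p. the weight matrices, and hence $S$, have operator norm $O(1)$ [19].

We first bound the signal. For unit vectors $y,y'$, any sum such as $\sum_i|\langle a_i,y\rangle\langle b_i,y'\rangle|$ is $O(1)$. Evaluate $P$ on four unit vectors, the first being $u$. The terms with $i\ne i'$ contribute $O(\max|M_{ii'}|)$. Among the terms with $i=i'$, those pairing $u$ with a row from a set $\mathcal R$ contribute

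$$
O\big(\max_{a\in\mathcal R}|\langle u,a\rangle|\big). \tag{11}
$$

Take $u$ to be a row and $\mathcal R$ to be all the other rows. This proves (H1) for $P$ with error $\prec n^{-1/2}$.

Let $\Gamma$ have rows $a_i\otimes b_i$, and drop the layer index. Schur's inequality gives $\|\Gamma\|^2=\|AA^\top\odot BB^\top\|\le\|A\|^2$. Up to reordering and exchanging $A$ and $B$, each of the 24 parts of $P(u,\cdot,\cdot,\cdot)$ is $\frac14B^\top\mathrm{diag}(Au)S\Gamma$. Its Frobenius norm is $O(|u|)$. So $\|P_{(1)}\|$ is bounded by an absolute constant.

Now put $E=T-P$. By (9) and Lemma 6,

$$
\sum_i|E(a_i,\cdot,\cdot,\cdot)|^2\le\|A\|^2|E|^2\prec1 .
$$

The summands are identically distributed, so each has expectation at most $n^{-1+o(1)}$. Lemma 4 gives $E(a_i,\cdot,\cdot,\cdot)\prec n^{-1/2}$, and likewise for $b_i$. This proves (H2), and it proves (H1) with error $\prec n^{-1/2}$.

In particular, $T(a,b,b,\cdot)-a$ has norm $\prec n^{-1/2}$. Its coordinates are tame and identically distributed, so each is $\prec n^{-1}$. This proves (H3).

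For $u,w$ as in (H4), bounds (9) and (11) give $|(P-\Delta)(u,w,w,\cdot)|=O(n^{-1/5})$. Lemma 7, with $\zeta=u\otimes w\otimes w$, then proves (H4).

All four estimates leave room for a perturbation of norm $1/n$. ∎

*Proof of Theorem 2.* Let $k_*=k(50)$ from Lemma 3. If $L\le k_*$, only the interpolation step is needed, so assume $L>k_*$.

Call an input good if $|\bar f|\ge n^{-50}$ and $|\log r_k^2|\le1$ for all $k$. The expected measure of the other inputs is $O(n^{-50})$. On good inputs, (2) gives

$$
\hat Y=Y+n2^{\ell-L}\phi(\bar f),\qquad \phi(y)=\log\max\{y^2,n^{-100}\}.
$$

On $[-\sqrt n,\sqrt n]$, the function $\phi$ is a constant plus a signed mixture of threshold indicators of total mass $O(\log n)$. Also $|\chi_4-\Sigma_{42}\chi_2|\le2n^4$. Lemma 3 therefore yields

$$
\mathbb E\max_{\ell\le L-k_*}\big|T[\hat Y]-T[Y]\big|\le\sum_{\ell\le L-k_*}2^{\ell-L}O(n^{5-25}\log n)+O(n^{6-50})=O(n^{-19}).
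$$

With probability $1-O(n^{-17})$, all these errors are at most $n^{-2}$.

Every function averaged in (5) is bounded by a fixed power of $n$. By Hoeffding's inequality, one sample of size $n^{C_*}$ estimates all the tensors, formed with the true features, to within $n^{-2}$ w.o.p.

We now induct on $\ell$. If the earlier layers have been recovered, the algorithm knows $x^{\ell-1}$ up to a fixed signed permutation. Conditions (H1)–(H4) are invariant under such permutations. Propositions 1 and 2 therefore recover layer $\ell$, which proves the first claim.

For labels $\log|x^L|$, replace $\log f^2$ by $\lambda_L$ in (2). The last term disappears, and the same induction reaches $\ell=L$.

For the second claim, $f$ is a homogeneous polynomial of degree $2^{k_*}$ in the recovered features. Such polynomials form a space of polynomial functions of $x$, of dimension at most $n^{2^{k_*}}$. As long as a nonzero member vanishes on all the examples seen so far, the next Gaussian example almost surely lowers the dimension of the vanishing subspace. Hence $n^{2^{k_*}}$ examples determine $f$ everywhere, and a linear system finds it. Taking $C_*$ large enough covers all operation counts. ∎

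**Remark 2.** Weight recovery does not need exact labels. An additive error $n^{-10}$ in $\log|f|$ changes each tensor by $O(n^{-5})$. The procedure also accesses the data only through statistical queries of inverse polynomial tolerance, the access model of Theorem 1. Exact labels are used only in the final interpolation.

## V. DISCUSSION AND CONCLUSION

The magnitude explosion observed in [1] carries information about every layer. In a random quadratic network, the direction of the hidden vector quickly forgets the input, while its length records the fluctuation of each layer. Reading this record in order gives exact learning in time linear in the depth, although the degree is exponential.

The result has limits. The algorithm is a moment method with a large polynomial exponent, and we make no claim about gradient descent or practical speed. Discrete weights are essential to the proof, because rounding stops errors from passing to the next layer. The cases of Gaussian weights, and of neurons with biases, power terms or ReLU activation, remain open.

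## APPENDIX

Here we prove Lemma 3.

**Setting.** For a pair $(h,h')$ and a uniform $v\in\mathcal C$, the characteristic function of $(\langle v,h\rangle,\langle v,h'\rangle)$ is

$$
\Phi(\theta)=\prod_j\cos\frac{\theta_1h_j+\theta_2h_j'}{\sqrt n}.
$$

Call the pair *$\Omega$-smooth* if

$$
|\Phi(\theta)|\le\exp\big(-\tfrac14\min\{|\theta|^2,\sqrt n\}\big)\qquad\text{for }|\theta|\le\Omega .
$$

Since $|\cos y|\le e^{-y^2/2}$ for $|y|\le\pi/2$, every typical pair is $n^{1/3}$-smooth.

**Lemma 8.** *Let $n^{1/3}\le\Omega\le n^{O(1)}$. A fresh layer maps a typical $\Omega$-smooth pair to an $n^{1/3}\Omega$-smooth pair w.o.p.*

*Proof.* By Lemma 1, we need only consider $n^{1/3}\le|\theta|\le n^{1/3}\Omega$. W.o.p. the vector $\vartheta=n^{-1/2}(\theta_1/r,\theta_2/r')$ then lies in the annulus

$$
\tfrac12n^{-1/6}\le|\vartheta|\le2n^{-1/6}\Omega .
$$

The new characteristic function has modulus at most $\exp(-\frac12\sum_i\sin^2(\vartheta_1z_i+\vartheta_2z_i'))$. For a fixed $\vartheta$ in the annulus,

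$$
\mathbb E\big[\sin^2(\vartheta_1z_i+\vartheta_2z_i')\mid t_i,t_i'\big]=\tfrac12\big(1-\Phi(2\vartheta_1t_i,2\vartheta_2t_i')\big).
$$

By the central limit theorem, $1\le|t_i|,|t_i'|\le2$ with probability bounded below. On this event, smoothness bounds the right side below by a constant times $n^{-1/3}$. Chernoff's inequality shows that the sum of squared sines is at least $cn^{2/3}$, except with probability $\exp(-cn^{2/3})$, for some $c>0$.

This sum is $n^{O(1)}$-Lipschitz in $\vartheta$. A net of polynomial size shows that w.o.p. it exceeds $\sqrt n$ throughout the annulus. ∎

*Proof of Lemma 3.* By Lemma 8, after $O(C)$ or more layers a typical pair is w.o.p. both typical and $n^{C+2}$-smooth. Fix such a final pair. Esseen's inequality [20] gives

$$
\sup_y\Pr_v(|\bar f-y|\le n^{-C})=O\Big(n^{-C}\int_{-n^C}^{n^C}|\Phi(\theta_1,0)|\,d\theta_1\Big)=O(n^{-C}). \tag{12}
$$

This proves the first assertion.

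Add independent Gaussians of standard deviation $n^{-C-1}$ to $\bar f$ and $\bar f'$. By (12), this changes $\Pr_v(\bar f\le y,\bar f'\le y)$ by $O(n^{-C})$. The smoothed pair has negligible mass outside $[-\log n,\log n]^2$.

Compute its density by Fourier inversion. The frequencies $|\theta|>\log n$ contribute negligibly, by smoothness up to $n^{C+2}$ and by the Gaussian factor beyond. For $|\theta|\le\log n$, the series for $\log\cos$ gives

$$
\log\Phi(\theta)=-\frac{|\theta|^2}2-\theta_1\theta_2m_{11}-\sum_{q\ge2}c_qn^{1-q}\sum_{p=0}^{2q}\binom{2q}{p}\theta_1^p\theta_2^{2q-p}m_{p,2q-p},
$$

with absolute coefficients $c_q$. Everything after the first term is $O(n^{-1/2+o(1)})$, and the tail from any fixed $q$ onward is $O(n^{1-q+o(1)})$.

Thus, up to an error $O(n^{-C-1})$, the function $\Phi$ is $e^{-|\theta|^2/2}$ times a polynomial in $\theta$ and the $m_{pq}$ of bounded degree and coefficients. Integrating shows that

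$$
\Pr_v(\bar f\le y,\bar f'\le y)=(\log^2n)\,F_y(h^L,h'^L)+O(n^{-C}),
$$

where $F_y\in\mathcal B$ uniformly in $y$.

Apply Lemma 2 to each monomial of $F_y$. If $k(C)$ is large enough, the joint probability, averaged over the layers from $\ell$ onward, is constant up to $O(n^{-C})$ on typical starting pairs. Identity (4) now gives the second assertion. ∎
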